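\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{D^{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kst}{\mathcal{K}_{\mathrm{st}}}
\newcommand{\Kosc}{\mathcal{K}_{\mathrm{osc}}}

\begin{document}

\title{Order-independent eradication and prescribed orders of endemic stability in a fractional HIV-AIDS model with general incidence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the global stability theorems for the Caputo SICA model extend when the incidence function $f(S,I)$ may increase with $I$. For every non-negative, locally Lipschitz $f$ with $f(0,I)=0$ and every order $\alpha\in(0,1]$, the disease-free equilibrium is globally asymptotically stable if and only if there is no endemic equilibrium. For the endemic equilibrium, no necessary and sufficient condition can be independent of the order. Given any positive parameters and two disjoint, non-empty compact sets of orders in $(0,1]$, we construct one smooth $f$, strictly increasing in $S$, whose unique endemic equilibrium is locally asymptotically stable at every order. It is globally asymptotically stable at the orders of the first set, while at those of the second an open set of solutions oscillates forever. In particular, memory can destroy the global stability of the classical model.

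\medskip
\noindent\textbf{Keywords:} HIV-AIDS infection; Caputo derivative; General incidence; Global stability; Sustained oscillations.
\end{abstract}

\section{Introduction}

Antiretroviral therapy suppresses the human immunodeficiency virus (HIV) but does not remove it, so a patient who stops treatment becomes infectious again. The SICA model of Silva and Torres \cite{ST17} describes this circulation between untreated infection, treatment and AIDS. In \cite{Lotfi}, Lotfi et al.\ equip it with a general incidence function and calibrate it with Moroccan data.

Memory is often added to such models by replacing the time derivative with a Caputo derivative of order $\alpha\in(0,1]$; see \cite{ST19} for the SICA model. Near an equilibrium, lowering the order can only help. The linearized stability condition is $|\arg z|>\alpha\pi/2$ for all eigenvalues $z$, and the orders that satisfy it form an interval with left endpoint zero \cite{Cong,Cresson}.

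The global results point the same way. In \cite{B21}, Boukhouima et al.\ obtain global stability of the disease-free equilibrium for $R_0\le1$, and of the endemic equilibrium for $R_0>1$, at every order. Their hypotheses, recalled below as $(H_1)$--$(H_4)$, are exactly those of the classical model \cite{Lotfi}. In \cite{B20}, Lyapunov functions of classical biological models are carried over to their fractional versions. The direct method for convex Lyapunov functions is justified by Tuan and Trinh \cite{Tuan} and, with general dissipation rates, by Shi and Zhou \cite{Shi}. Gallegos and Duarte-Mermoud \cite{Gallegos} use converse theorems to pass from stability at integer order to stability at fractional order.

The natural final form of the theorems of \cite{B21} would therefore be that, whatever the incidence function, an equilibrium that is globally stable in the classical model remains so at every order. Here we decide this for both equilibria.

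For the disease-free equilibrium it is true. For any non-negative, locally Lipschitz incidence function that vanishes at $S=0$, global stability is equivalent to the absence of endemic equilibria (Theorem~\ref{thm:free}). This removes both monotonicity hypotheses of \cite{B21,Lotfi}, and to our knowledge it is new also for $\alpha=1$.

For the endemic equilibrium it is false, even if $(H_1)$ and $(H_2)$ are kept. With a suitable smooth incidence function, global stability and sustained oscillation can be prescribed on any two disjoint compact sets of orders, while the equilibrium stays unique and locally stable (Theorem~\ref{thm:end}). So global stability at one order does not imply it at any other order, higher or lower. We know of no earlier example of such an arbitrary dependence on the order.

Section~\ref{sec:2} presents the model and the tools. The disease-free equilibrium is treated in Section~\ref{sec:3} and the endemic one in Section~\ref{sec:4}. Section~\ref{sec:5} specializes the results to the Moroccan parameters, and Section~\ref{sec:6} concludes.

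\section{Well-posedness of the model}\label{sec:2}

\subsection{Mathematical model}

The model of \cite{B21} is
\begin{equation}\label{model}
\begin{cases}
\D S=\Lambda-\mu S-f(S,I)I,\\
\D I=f(S,I)I-\xi_1I+\sigma A+\omega C,\\
\D C=\phi I-\xi_2C,\\
\D A=\rho I-\xi_3A,
\end{cases}
\end{equation}
where $\xi_1=\rho+\phi+\mu$, $\xi_2=\omega+\mu$, $\xi_3=\sigma+\mu+d$, and all parameters are positive. The classes are the susceptible ($S$), the infected without symptoms ($I$), the treated ($C$), and those with AIDS ($A$). We write
\[
J_a^\alpha h(t)=\frac1{\Gamma(\alpha)}\int_a^t(t-s)^{\alpha-1}h(s)\dd s\quad(t>a),\qquad J_a^\alpha h(t)=0\quad(t\le a).
\]
The Caputo equation $\D y=h$ means $y=y(0)+J_0^\alpha h$.

Throughout, $f:\mathbb R_+^2\to\mathbb R_+$ is locally Lipschitz and satisfies
\begin{equation}\tag{$H_1$}
f(0,I)=0\quad\text{for } I\ge0.
\end{equation}
The other hypotheses of \cite{B21}, which we do not assume, are
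\begin{gather}
\partial f/\partial S>0\quad\text{for } S>0,\ I\ge0,\tag{$H_2$}\\
\partial f/\partial I\le0\quad\text{for } S,I\ge0,\tag{$H_3$}\\
\Big(1-\frac{f(S,I)}{f(S,I^*)}\Big)\Big(\frac{f(S,I^*)}{f(S,I)}-\frac I{I^*}\Big)\le0\quad\text{for } S,I>0,\tag{$H_4$}
\end{gather}
where $I^*$ is the endemic value of $I$. The disease-free equilibrium is $E_f=(\Lambda/\mu,0,0,0)$, and
\[
R_0=\frac{f(\Lambda/\mu,0)}{\kappa},\qquad \kappa=\xi_1-\frac{\omega\phi}{\xi_2}-\frac{\sigma\rho}{\xi_3}.
\]
An equilibrium is \emph{globally asymptotically stable} if it is Lyapunov stable and attracts every solution starting in $\mathbb R^4_+$. For an endemic equilibrium, only solutions with $I(0)+C(0)+A(0)>0$ are considered.

\subsection{Preliminary results}

We use two standard facts \cite{Podlubny,Schneider}. First, for $b>0$, the solution of $\D y=-by+h$ is
\begin{equation}\label{voc}
y(t)=y(0)E_\alpha(-bt^\alpha)+\int_0^t\mathcal E_b(s)h(t-s)\dd s .
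\end{equation}
The kernel $\mathcal E_b(s)=s^{\alpha-1}E_{\alpha,\alpha}(-bs^\alpha)$ is positive and decreasing, and $b\int_t^\infty\mathcal E_b=E_\alpha(-bt^\alpha)$. Second,
\begin{equation}\label{holder}
|y(t)-y(s)|\le3\sup|\D y|\,|t-s|^\alpha .
\end{equation}

Well-posedness \cite[Theorem~1]{B21} needs no monotonicity. Extend $f$ by $f(S^+,I^+)$ and take the unique local solution. By $(H_1)$, on a compact interval of existence it satisfies $\D X=-bX+P(t)X+(\Lambda,0,0,0)$, where $P$ is bounded and has non-negative entries if $b$ is large. Iterating \eqref{voc} gives $X\ge0$. Since $\D(S+I+C+A)\le\Lambda-\mu(S+I+C+A)$, the solution is bounded and global.

We extend each solution $X$ to $t<0$ by its initial value. A \emph{limit solution} of $X$ is a locally uniform limit on $\mathbb R$ of translates $X(t_n+\cdot)$ with $t_n\to\infty$. By \eqref{holder}, the set $\Omega$ of limit solutions of $X$ is non-empty, compact and invariant under translation. A \emph{trajectory} is a solution or a limit solution.

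If $y$ is an affine function of the state, $\D y$ denotes, along any trajectory, the expression given by the right-hand side of \eqref{model}. On solutions it is used only at positive times. On limit solutions, \eqref{voc} becomes $y(t)=\int_0^\infty\mathcal E_b(s)h(t-s)\dd s$. Also, \eqref{holder} holds on them with the supremum taken over $\Omega$, because the contribution of a fixed initial interval to $y(t_n+t)-y(t_n+s)$ tends to zero.

For $\alpha<1$, let $\pi_\alpha$ be the probability measure with density $\frac{\sin\pi\alpha}{\pi}r^{-\alpha}(1+r)^{-1}$ on $(0,\infty)$. Let $\pi_1$ be the unit mass at $0$. Then
\begin{equation}\label{tails}
\pi_\alpha((R,\infty))\le R^{-\alpha},\qquad \pi_\alpha([0,s])\ge c_0s\quad(0<s\le1),
\end{equation}
where $c_0>0$ is uniform for $\alpha$ bounded away from zero. Part (i) of the next lemma is a known Poisson-type formula \cite{Bucur}. Part (ii) is a maximum principle that involves only backward means.

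\begin{lem}\label{lem:max}
Let $y$ be an affine function of the state along a trajectory.
\begin{itemize}
\item[(i)] For $a<t$ (with $a\ge0$ on a solution),
\begin{equation}\label{restart}
y(t)=\int y\big(a-(t-a)r\big)\,\pi_\alpha(\mathrm dr)+J_a^\alpha[\D y](t).
\end{equation}
\item[(ii)] If $\frac1s\int_{t-s}^ty\le y(t)$ for all $s\in(0,\tau]$, then
\[
\D y(t)\ge-2\Big(\sup_{(-\infty,t]}y-y(t)\Big)\tau^{-\alpha}.
\]
In particular, $\D y(t)\ge0$ if $y(t)$ is the maximum of $y$ over $(-\infty,t]$.
\end{itemize}
Part (ii) also holds for $y+J_b^\alpha k$, with derivative $\D y+k$, if $k$ is continuous and $t>b$.
\end{lem}

\begin{proof}
Euler's integral gives $\int_{[0,u)}(u-r)^{\alpha-1}\pi_\alpha(\mathrm dr)=(1+u)^{\alpha-1}$ for $u>0$. Insert $y=y(0)+J_0^\alpha[\D y]$ in the first term of \eqref{restart}, and use Fubini's theorem and this identity with $u=(a-s)/(t-a)$. This proves (i) for solutions, and likewise for $J_b^\alpha k$ when $a\ge b$. The formula passes to limit solutions by dominated convergence.

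For (ii), take $a=t-s$ and average \eqref{restart} over $s\in(0,s_0)$. The first term becomes the $\pi_\alpha$-average of the means of $y$ over $[t-s_0(1+r),t]$. These means are at most $y(t)$ when $s_0(1+r)\le\tau$. By \eqref{tails}, as $s_0\to0$,
\[
0\le\Big(\sup_{(-\infty,t]}y-y(t)\Big)\Big(\frac\tau{s_0}-1\Big)^{-\alpha}+\big(\D y(t)+o(1)\big)\frac{s_0^\alpha}{\Gamma(2+\alpha)}.
\]
Divide by $s_0^\alpha$ and use $\Gamma(2+\alpha)\le2$.
\end{proof}

Next we change coordinates. Put
\[
(r_1,r_2,r_3)=(\mu,\xi_2,\xi_3),\qquad (p_1,p_2,p_3)=\Big(\frac{\rho d}{\sigma+d},\ \phi,\ \frac{\rho\sigma}{\sigma+d}\Big),
\]
and let $m_k=p_k/r_k$, $n_k=(r_k-\mu)m_k$ and $M=1+\sum m_k$. Then $n_1=0$, $n_2=\omega\phi/\xi_2$, $n_3=\sigma\rho/\xi_3$ and $\kappa=\mu M$. Define $Y_1,Y_2,Y_3$ by
\[
Y_2=\frac{\xi_2}{\phi}C,\qquad Y_3=\frac{\xi_3}{\rho}A,\qquad S=\frac\Lambda\mu-I-\sum m_kY_k .
\]
Thus $m_1Y_1=\Lambda/\mu-S-I-C-\sigma A/(\sigma+d)$, and the corresponding combination of the equations gives $\D(m_1Y_1)=p_1I-\mu m_1Y_1$. In the affine coordinates $(I,Y_1,Y_2,Y_3)$, system \eqref{model} reads
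\begin{equation}\label{star}
\D I=g-\sum n_k(I-Y_k),\qquad \D Y_k=r_k(I-Y_k),\qquad g=\big(f(S,I)-\kappa\big)I .
\end{equation}
In particular, the endemic equilibria correspond to the roots $I\in(0,\Lambda/\kappa]$ of $f(\Lambda/\mu-MI,I)=\kappa$.

The last tool is a time-domain form of the classical duality between Stieltjes functions and complete Bernstein functions \cite{SSV}.

\begin{lem}\label{lem:inv}
Let $z\in\mathbb R^3$ and $\nu\in\mathbb R$ be functions of the state, with $z$ affine and $\nu$ continuous, such that $\D z=-Qz+\mathbf b\,\nu$. Suppose that $\mathbf b\neq0$ and that $Q$ is self-adjoint and positive definite for an inner product $\langle\cdot,\cdot\rangle$. Then $w=\langle\mathbf b,z\rangle$ satisfies
\begin{equation}\label{inv}
\langle\mathbf b,\mathbf b\rangle\,\nu(t)=\D w(t)+c\,w(t)-\int_0^\infty q(s)w(t-s)\dd s+\varrho(t),
\end{equation}
where $q\ge0$ is non-increasing and $\int_0^\infty q\le c$. On limit solutions $\varrho=0$, and on solutions $|\varrho|\le c'|z(0)|$. The constants $c$ and $c'$ do not depend on $\alpha$.
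\end{lem}

\begin{proof}
Complete $\mathbf b/|\mathbf b|$ to an orthonormal basis by eigenvectors $\mathbf u_1,\mathbf u_2$ of the compression of $Q$ to $\mathbf b^\perp$, with eigenvalues $b_1,b_2>0$. Put $c=\langle Q\mathbf b,\mathbf b\rangle/|\mathbf b|^2$, $k_j=\langle Q\mathbf b,\mathbf u_j\rangle$ and $w_j=\langle\mathbf u_j,z\rangle$. Then
\[
\D w=-cw-\sum k_jw_j+|\mathbf b|^2\nu,\qquad \D w_j=-b_jw_j-k_jw/|\mathbf b|^2 .
\]
Solving for $w_j$ by \eqref{voc} gives \eqref{inv} with $q=\sum k_j^2\mathcal E_{b_j}/|\mathbf b|^2$. The number $c-\int q=c-\sum k_j^2/(b_j|\mathbf b|^2)$ is a Schur complement of $Q$, so it is positive.
\end{proof}

\section{Global stability of the disease-free equilibrium}\label{sec:3}

Eradication is decided by the values of $f$ on a single segment.

\begin{thm}\label{thm:free}
Let $f\ge0$ be locally Lipschitz and satisfy $(H_1)$. The following are equivalent:
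\begin{itemize}
\item[(i)] $f(\Lambda/\mu-MI,I)<\kappa$ for $0<I\le\Lambda/\kappa$;
\item[(ii)] system \eqref{model} has no endemic equilibrium;
\item[(iii)] $E_f$ is globally asymptotically stable for some $\alpha\in(0,1]$;
\item[(iv)] $E_f$ is globally asymptotically stable for every $\alpha\in(0,1]$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (iv) implies (iii), and (iii) implies (ii). Since $f(0,\Lambda/\kappa)=0$, (ii) implies (i) by continuity. Assume (i) and fix $\alpha$ and a solution. Put
\[
z_k=I-Y_k,\qquad w=\sum m_kz_k=S+MI-\Lambda/\mu .
\]

\emph{Step 1: some limit solution equals $E_f$ on $(-\infty,0]$.}
Let $\nu=-\D S=g+\mu w$ and $\mathbf 1=(1,1,1)^T$. Since $\nu=\D I+\sum p_kz_k$, we have
\[
\D z=-Qz+\mathbf 1\nu,\qquad Q=\operatorname{diag}(r_k)+\mathbf 1p^T .
\]
The matrix $Q$ is self-adjoint and positive definite for $(z,z')=\sum p_kz_kz_k'$, and hence also for $\langle z,z'\rangle=M(Q^{-1}z,z')$. It maps the vector $(1/r_k)$ to $M\mathbf 1$, so $\langle\mathbf 1,z\rangle=w$. Thus Lemma~\ref{lem:inv} applies to $w$.

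By \eqref{star}, $w$ is the Caputo derivative of the bounded function $\sum m_kY_k/r_k$. Therefore $W(t)=\int_0^tw=O(t^{1-\alpha})$. For large $T$, let $t_T$ minimize
\[
W(t)+T^{-1-\alpha/2}(t-T)^2\quad\text{over }[0,2T].
\]
Comparison with $t=T$ gives $t_T-T=o(T)$, so $t_T$ is an interior point. The added term has slope at most $2T^{-\alpha/2}$ in absolute value. Hence
\[
|w(t_T)|\le2T^{-\alpha/2},\qquad \int_{t_T-s}^{t_T}w\le2sT^{-\alpha/2}\quad(0\le s\le t_T).
\]
Letting $T\to\infty$ along a subsequence, we obtain a limit solution with $w(0)=0$ and $\int_{-s}^0w\le0$ for all $s>0$.

On this limit solution, $\D w(0)\ge0$ by Lemma~\ref{lem:max}(ii). Also $\int_0^\infty q(s)w(-s)\dd s\le0$, because $q$ is a superposition, with non-negative weights, of indicators of intervals $(0,s)$. So \eqref{inv} gives $g(0)=\nu(0)\ge0$. Since $w(0)=0$, condition (i) forces $I(0)=0$. But
\[
I(0)=\int_0^\infty\mathcal E_{\xi_1}(s)\,(fI+\sigma A+\omega C)(-s)\dd s,
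\]
so $fI=A=C=0$ on $(-\infty,0]$. By \eqref{voc}, $I=0$ and $S=\Lambda/\mu$ there.

\emph{Step 2: a solution that stays near $E_f$ long enough never leaves.}
Let $\ell=I+\omega C/\xi_2+\sigma A/\xi_3$. Then
\[
\D\ell=g,\qquad \D z=-Q_0z+\mathbf 1g,\qquad Q_0=\operatorname{diag}(r_k)+\mathbf 1n^T .
\]
The eigenvalues of $Q_0$ are $\mu$ and those of a $2\times2$ block with positive trace and determinant. Hence there are $c_1>0$ and an inner product with $(z,Q_0z)_*\ge c_1|z|_*^2$ and $|\mathbf 1|_*=1/2$. Put
\[
V=\ell+|z|_*,\qquad H=g+\tfrac12|g|-c_1|z|_* .
\]
On $\mathbb R_+^4$, the function $V$ is comparable to the distance from $E_f$.

We claim that $H<0$ when $V>0$ is small. If $g\le0$, then $H\le0$, with equality only when $g=0$ and $z=0$, that is, at an equilibrium. If $g>0$, then $f(S-w,I)<\kappa$ by (i). Hence $0<g\le c_2I|z|_*$ for a constant $c_2$, and $H<0$ for small $I$. By compactness, for each small $V_0>0$ there is $\gamma>0$ with $H\le-\gamma$ on $\{V=V_0\}$.

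Suppose that $V<V_0$ on $[t_1-L,t_1]$, and that $V$ next reaches $V_0$ at time $t$. Let $\mathbf u=z(t)/|z(t)|_*$, or $\mathbf u=0$ if $z(t)=0$. The affine function $y=\ell+(\mathbf u,z)_*$ satisfies $y\le V$, with equality at $t$. Lemma~\ref{lem:max}(ii) gives
\[
-2(\sup V)L^{-\alpha}\le\D y(t)\le H(t)\le-\gamma,
\]
which is impossible for large $L$. If $V(0)<V_0$, we may take $t_1=0$ and any $L$, so $E_f$ is Lyapunov stable. For an arbitrary solution, Step 1 provides such an interval for every $V_0$ and $L$. Hence $V\to0$.
\end{proof}

\begin{remark}
Under $(H_2)$ and $(H_3)$, the left-hand side of (i) decreases strictly in $I$, so (i) means $R_0\le1$. Theorem~\ref{thm:free} thus contains \cite[Theorem~3]{B21}.
\end{remark}

\section{Global stability of the endemic equilibrium}\label{sec:4}

The endemic analogue of Theorem~\ref{thm:free} fails.

\begin{thm}\label{thm:end}
Fix positive parameters in \eqref{model}, a number $I^*\in(0,\Lambda/\kappa)$, and disjoint non-empty compact sets $\Kst,\Kosc\subset(0,1]$. There is a non-negative $C^\infty$ function $f$, independent of $\alpha$ and satisfying $(H_1)$ and $(H_2)$, with the following properties.
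\begin{itemize}
\item[(i)] $R_0>1$, and there is exactly one endemic equilibrium $E^*$. It has $I=I^*$ and is locally asymptotically stable for every $\alpha\in(0,1]$.
\item[(ii)] For every $\alpha\in\Kst$, $E^*$ is globally asymptotically stable.
\item[(iii)] There is a non-empty open set $\mathcal U$ of positive initial data such that, for every $\alpha\in\Kosc$, every solution starting in $\mathcal U$ satisfies
\[
\liminf_{t\to\infty}I(t)<I^*<\limsup_{t\to\infty}I(t).
\]
\end{itemize}
\end{thm}

The proof occupies the rest of this section. We arrange that an outbreak starting near $E^*$ grows like $e^t$, in rescaled time, at every order. A small nonlinear term displaces it by an amount that depends on the order, because $J^\alpha_{-\infty}e^{nt}=n^{-\alpha}e^{nt}$. According to the sign of this displacement, the outbreak is either stopped early and absorbed by $E^*$, or grows larger and ends in a trough that triggers the next one. The switches that do this are modelled on the classical relaxation oscillators and excitable systems \cite{FitzHugh,MR}.

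\subsection{The incidence function}

Let $\alpha_0=\min(\Kst\cup\Kosc)$. For a polynomial $\psi(x)=\sum_{n\ge2}\psi_nx^n$, put
\[
Z_\alpha(x)=\sum_{n\ge2}\psi_nn^{-\alpha}x^n .
\]
If only the exponents $n=2,4,8,\dots$ are used, $Z_\alpha(1)$ is an arbitrary polynomial in $2^{-\alpha}\in[1/2,1]$ without constant term. By the Weierstrass theorem we can fix $\psi$ with
\begin{equation}\label{sign}
Z_\alpha(1)\le-2\quad(\alpha\in\Kst),\qquad Z_\alpha(1)\ge2\quad(\alpha\in\Kosc).
\end{equation}
By compactness we can then fix $B\ge1$ with
\begin{equation}\label{gate}
Z_\alpha(x)+B(x-1)^2\ge1\qquad(0\le x\le3,\ \alpha\in\Kosc).
\end{equation}

We choose three more constants, in this order. First, $\eps>0$ is small, and $\delta=\eps^2$. Second, $\eta\in(0,\delta^3]$ is small in terms of $\delta$, as required in Lemma~\ref{lem:v}(iii), and $K=\eta^{-4}$. Third, $\lambda$ is large in terms of everything else, including the function $F$ below. The constants in $O(\cdot)$ depend only on $\psi$, $B$ and $\alpha_0$. The symbol $o(\cdot)$ refers to $\eps\to0$, uniformly in all other quantities, including $\alpha\in[\alpha_0,1]$.

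Let $N_0(x)=x+\eps B(x-1)^2$, which is increasing on $[0,5]$. Let $x_1=-\eta-\eta^3$ and $x_0=-\eta-2\eta^3$. Fix a smooth function $N$ on $\mathbb R$ with $N(x_1)=-5\eta$ and the following properties:
\[
\begin{array}{c|c}
\text{range of }x&\text{condition}\\ \hline
x\le x_0&N=10\\
x_0\le x\le x_1&N\ge-5\eta\\
x_1\le x\le-\eta&-5\eta\le N\le9/4\\
-\eta\le x\le\eta^2/2&N=-2x/\eta\\
\eta^2/2\le x\le\delta&-2\eta\le N\le-\eta\\
\delta\le x\le2\delta&-2\eta\le N\le N_0\\
2\delta\le x\le4&N=N_0\\
4\le x\le5&N\le N_0\\
x\ge5&N=-10
\end{array}
\]
Fix also the following smooth functions.
\begin{itemize}
\item $U$ is positive and bounded, $U=K$ for $x\le2\delta$, and $U\ge x+\eps\psi(x)$ on $[2\delta,5]$, with equality on $[3\delta,5]$.
\item $\varsigma$ is odd and non-decreasing, with $\min(u,1)\le\varsigma(u)\le1$ for $u\ge0$.
\item $v\mapsto\hat v$ is non-decreasing, with $|\hat v|\le8$, and $\hat v=v$ for $|v|\le7$.
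\item $\chi$ is non-decreasing, $\chi(0)=0$, $\chi>0$ on $(0,\infty)$, and $\chi=1$ on $[S^*/2,\infty)$, where $S^*=\Lambda/\mu-MI^*$.
\end{itemize}
Define
\[
F(v,x)=\frac{U(x)-K}2-\frac{U(x)+K}2\,\varsigma\big(K(\hat v-N(x))\big).
\]
This function is bounded and non-increasing in $v$. It satisfies $F\le U$ and
\begin{equation}\label{switch}
F=U(x)\ \text{ if }\ \hat v\le N(x)-1/K,\qquad F=-K\ \text{ if }\ \hat v\ge N(x)+1/K .
\end{equation}
The incidence function is
\begin{equation}\label{f}
f(S,I)=\chi(S)\Big[\kappa+\frac{F(v,x)-\lambda^{-1}\arctan v}{\lambda I^*}\Big],
\end{equation}
where
\[
x=\lambda^2(I-I^*),\qquad v=\frac{\lambda^3}{\phi+\rho}\,(S^*+I^*-S-I).
\]
For large $\lambda$ the bracket in \eqref{f} is positive, and its derivative in $S$ is positive. So $(H_1)$ and $(H_2)$ hold. Since $F(0,0)=0$, there is an endemic equilibrium $E^*$ with $S=S^*$ and $I=I^*$. At $(\Lambda/\mu,0)$ we have $F=K$, so $R_0>1$.

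\subsection{A priori estimates}

Let $\alpha\in[\alpha_0,1]$. From now on, time is multiplied by $\lambda^{1/\alpha}$, which divides Caputo derivatives by $\lambda$. Put $y_k=\lambda^2(Y_k-I^*)$, so that $v=\lambda\sum m_ky_k/(\phi+\rho)$. Since $\sum p_k=\phi+\rho$, system \eqref{star} gives, wherever $\chi(S)=1$,
\begin{equation}\label{plane}
\D v=x+e_1,\qquad \D x=F(v,x)+e_2,
\end{equation}
where
\[
e_1=-\frac{\sum p_ky_k}{\phi+\rho},\qquad e_2=\frac{xF}{\lambda^2I^*}-\frac{I\arctan v}{\lambda I^*}-\frac1\lambda\sum n_k(x-y_k).
\]
In the original time, Lemma~\ref{lem:inv} applies to $z=(y_k)$ and $\nu=x$, with $Q=\operatorname{diag}(r_k)$, $\mathbf b=(r_k)$ and $\langle z,z'\rangle=\sum m_kz_kz_k'/r_k$. After rescaling the kernel, it yields
\begin{equation}\label{e1}
e_1(t)=-\frac1\lambda\Big(c\,v(t)-\int_0^\infty q(s)v(t-s)\dd s\Big)-\frac{\varrho(t)}{\phi+\rho},
\end{equation}
where $q\ge0$, $\int q\le c$, and $c$ depends only on the parameters of the model.

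Let $\mathcal U=\{2\delta<x<3\delta,\ |y_k|<\lambda^{-2}\text{ for }k=1,2,3\}$. For large $\lambda$, this open set lies in the positive orthant, and $|v|\le\eta$ on it. Call a trajectory \emph{admissible} if it is a solution starting in $\mathcal U$, or a limit solution of a solution with $I(0)+C(0)+A(0)>0$. On admissible trajectories, the last term of \eqref{e1} is at most $1/(2K)$ in absolute value.

We often use the following form of the fluctuation method. Suppose an affine function violates, on an admissible trajectory, an upper bound that holds on $\mathcal U$. Then it does so, on some admissible trajectory, at a \emph{record time}, meaning a time at which it attains its maximum over the whole past. For solutions this is clear, and for limit solutions it follows from the compactness of $\Omega$. The same holds for lower bounds.

\begin{lem}\label{lem:x}
On an admissible trajectory, $\chi(S)=1$, the functions $x$ and $y_k$ take values in $[x_0,5]$, $|e_2|\le1/K$, and
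\begin{equation}\label{hv}
|v(t)-v(s)|\le18|t-s|^\alpha .
\end{equation}
\end{lem}

\begin{proof}
At a record time with $x>5$, we have $Y_k\le I$ by \eqref{voc}, and $f<\kappa$. Then $\D I<0$ by \eqref{star}, contrary to Lemma~\ref{lem:max}. So $x\le5$ and $y_k\le5$. Hence $S\ge S^*-5M/\lambda^2>S^*/2$.

Next we show that $I>0$ on admissible limit solutions, working in the original time. For the generating solution, $I$, $Y_2$ and $Y_3$ are positive for $t>0$ by \eqref{voc}, and $S>S^*/2$ after some time $T$. So there is $c_1>0$ such that $f\ge\kappa+c_1$ whenever $t\ge T$ and $I\le I^*/2$. Choose $\gamma>1$ with $(1-1/\gamma)\sum n_k\le c_1/2$, and put $G=\min(I,\gamma Y_2,\gamma Y_3)$. Given $L$, take $G_0>0$ smaller than $I^*/2$ and than $\min_{[T,T+L]}G$.

Suppose that $G$ next equals $G_0$ at a time $t>T+L$. By Lemma~\ref{lem:max}(ii), the function attaining the minimum has Caputo derivative at most $2G_0L^{-\alpha}$ at $t$. By \eqref{star}, this derivative is at least $c_1G_0/2$ if the function is $I$, and at least $r_k(\gamma-1)G_0$ if it is $\gamma Y_k$. For large $L$ this is a contradiction. Hence $\liminf I>0$.

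At a record minimum with $x<x_0$, we now have $I>0$, $f>\kappa$ and $Y_k\ge I$. Then $\D I>0$, which is impossible. So $x\ge x_0$ and $y_k\ge x_0$. The bound on $e_2$ follows for large $\lambda$. Finally, $|\D v|\le6$ gives \eqref{hv}.
\end{proof}

Put $\tau=(30/K)^{1/\alpha}$. By \eqref{hv}, $v$ varies by $O(1/K)$ on intervals of length $3\tau$. We use this and \eqref{switch} without further mention. We say that a function $y$ is \emph{locked below $c$ at time $t$} if
\[
\int_{t-s}^t(y-c)\le0\quad\text{for all }s\in[0,\tau].
\]
This is a closed condition on $t$. It implies $y(t)\le c$, and it persists as long as $y\le c$. \emph{Locked above} is defined symmetrically.

\begin{lem}\label{lem:lock}
Consider an interval $[a,b]$ on an admissible trajectory.
\begin{itemize}
\item[(i)] Let $y$ be continuous with $|y-c|\le20$. If $y$ is locked below $c$ at no time of $[a,b)$, then
\[
\int_s^t(y-c)\ge-20\tau,\qquad J_a^\alpha(y-c)(t)\ge-O(1/K)\qquad(a\le s\le t\le b).
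\]
\item[(ii)] Let $c'\le c$, and suppose that $F(v(t),x(t))=-K$ whenever $t\in[a,b]$ and $c'\le x(t)\le c$. Let $x$ be locked below $c$ at time $a$, with $x(0)\ne c$ if $a=0$ on a solution. Then $x<c$ on $[a,b]$ and $x<c'$ on $[a+\tau,b]$. Hence $x$ is locked below $c'$ on $[a+2\tau,b]$.
\end{itemize}
The symmetric statements hold for locking above, with $F=K$.
\end{lem}

\begin{proof}
(i) Let $W$ be a primitive of $y-c$, and let $t<b$. A minimum point of $W$ on $[s-\tau,t]$ cannot lie in $[s,t]$, since $y$ would be locked there. So $W(t)\ge W(s)-20\tau$. Thus $\int_{t-r}^t(y-c)\ge-20\min(r,\tau)$ for $r\le t-a$. As the kernel of $J^\alpha_a$ is non-increasing, $J_a^\alpha(y-c)(t)\ge-20\tau^\alpha/\Gamma(1+\alpha)$.

(ii) At a first time in $[a,b]$ with $x=c$, the function $x$ is still locked below $c$. Lemma~\ref{lem:max}(ii) gives $\D x\ge-12\tau^{-\alpha}=-2K/5$ there, whereas $\D x\le-K+1/K$. So $x<c$ on $[a,b]$.

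Suppose that $x(t)\ge c'$ for some $t\in[a+\tau,b]$. The function $x(s)+7\big((s-a)^+/(t-a)\big)^\alpha$ attains its maximum over $(-\infty,t]$ at some $s\in(a,t]$, and $x(s)\ge x(t)\ge c'$. Lemma~\ref{lem:max}(ii) then gives $0\le-K+1/K+7\tau^{-\alpha}$, which is false.
\end{proof}

By Lemma~\ref{lem:x}, $x$ is always locked below $5$ and above $x_0$.

\begin{lem}\label{lem:v}
The following hold on an admissible trajectory.
\begin{itemize}
\item[(i)] $-6\eta\le v\le6$, $\ |e_1|\le1/K$, and $x\le3v+4\delta$.
\item[(ii)] Let $\eta^2/2\le c\le1$. If $x$ is locked below $c$ at no time of $[a,b)$, then $(b-a)^\alpha\le7/c$. The same holds if $x$ is locked above $-c$ at no time of $[a,b)$.
\item[(iii)] Let $L=\delta^{-3/\alpha}$. If $v(t_0)\le\eta$, then $|v|\le\delta$ and $|x|\le7\delta$ on $[t_0-L,t_0]$.
\end{itemize}
\end{lem}

\begin{proof}
(i) At a record time $t$ with $v>6$, we have $\D v\ge0$, and $e_1\le1/K$ by \eqref{e1}. So $x(t)\ge-1/K$. But $N\le11/2$ on $[-\eta,5]$, so Lemma~\ref{lem:lock}(ii) on $[t-\tau,t]$ gives $x(t)<-\eta$. Similarly, at a record minimum with $v<-6\eta$ we have $x(t)\le1/K$, while $N\ge-5\eta$ on $[x_0,\delta]$ gives $x(t)>\delta$. This proves the bounds on $v$. The bound on $e_1$ then follows from \eqref{e1} for large $\lambda$.

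At a record time with $x-3v>4\delta$ we have $x>3\delta$, so $F\le U\le2x$. Hence $\D(x-3v)\le-x+4/K<0$, which is impossible.

(ii) Formula \eqref{restart} and Lemma~\ref{lem:lock}(i) give
\[
6\ge v(b)\ge-6\eta+(c-1/K)(b-a)^\alpha-O(1/K).
\]
The second case is symmetric.

(iii) Suppose that $v(a)>\delta$ for some $a\in[t_0-L,t_0)$. By \eqref{hv}, $v\ge\delta/2$ on $[a-h,a]$, where $h=(\delta/36)^{1/\alpha}$. Since $v\ge-6\eta$ and $\D v\ge-2\eta$, formulas \eqref{restart} and \eqref{tails} give
\[
\eta\ge v(t_0)\ge\frac{c_0\delta h}{2L}-6\eta-3\eta\delta^{-3}.
\]
This is false for all $\alpha\in[\alpha_0,1]$ once $\eta$ is small in terms of $\delta$. So $|v|\le\delta$, and the bound on $x$ follows from (i).
\end{proof}

\subsection{The shape of an outbreak}

An \emph{outbreak} is an interval $[t_0,t_1]$ on an admissible trajectory such that $v(t_0)\le\eta$ and $x$ is locked below $\delta$ at no time of $[t_0,t_1)$. Put $\zeta=x-v$.

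\begin{lem}\label{lem:pulse}
For every time $t$ of an outbreak $[t_0,t_1]$:
\begin{itemize}
\item[(i)] $v(t-s)=v(t)e^{-s}+o(1)$ for $0\le s\le1$;
\item[(ii)] $\zeta(t)\le\eps Z_\alpha(v(t))+o(\eps)$;
\item[(iii)] if $F(v,x)\ge x+\eps\psi(x)$ along $[t_0,t]$, then $\zeta(t)=\eps Z_\alpha(v(t))+o(\eps)$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: the past is negligible.}
By Lemma~\ref{lem:v}(ii), $(t_1-t_0)^\alpha\le7/\delta$. Apply \eqref{restart} with $a=t_0$ to $v$ or to $\zeta$. By \eqref{tails}, the times before $t_0-L$ carry mass at most $7\delta^2$. So the first term is $O(\delta)$ by Lemma~\ref{lem:v}(iii). Let $\tilde x=x^+$ on $[t_0,t_1]$ and $\tilde x=0$ before $t_0$, and write $J=J^\alpha_{-\infty}$. Since $x\ge-2\eta$ and $|e_i|\le1/K$, we obtain on $[t_0-L,t_1]$
\begin{equation}\label{vJ}
v=J\tilde x+O(\delta),\qquad J^\alpha_{t_0}\psi(x)=J\psi(\tilde x)+O(\delta).
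\end{equation}
Under the hypothesis of (iii) we obtain in the same way
\begin{equation}\label{low}
\zeta(t)\ge\eps J\psi(\tilde x)(t)-O(\delta).
\end{equation}
Fix $c_\psi$ with $|\psi(s)|\le c_\psi s$ on $[0,5]$. By \eqref{vJ}, $|J^\alpha_{t_0}\psi(x)|\le c_\psi v+O(\delta)$.

\emph{Step 2: an upper bound for $\zeta$.}
Let $\Psi=\zeta-J^\alpha_{t_0}\big(\eps\psi(x)+\delta^2\big)$. On $[t_0-L,t_0]$ we have $\Psi\le8\delta$. At the times of the outbreak with $x<3\delta$,
\[
\Psi\le3\delta-(1-c_\psi\eps)v+O(\eps\delta)\le8\delta .
\]
Suppose that the maximum of $\Psi$ over $[t_0,t_1]$ exceeds $8\delta$. At the maximum point $x\ge3\delta$, so $F\le x+\eps\psi(x)$ and $\D\Psi\le2/K-\delta^2$. But Lemma~\ref{lem:max}(ii) gives $\D\Psi\ge-12L^{-\alpha}=-12\delta^3$, a contradiction. Hence $\Psi\le8\delta$, and on $[t_0,t_1]$
\begin{equation}\label{up}
\zeta\le\eps J\psi(\tilde x)+O(\delta)\le O(\eps).
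\end{equation}

\emph{Step 3: a lower bound in the mean.}
Suppose that $\zeta$ is locked below $-\sqrt\eps$ at some $t\in[t_0,t_1-2\tau)$, and put $c=v(t)-\sqrt\eps/2$. Then $c\ge x(t)+\sqrt\eps/2>\delta$, and $x$ is locked below $c$ at $t$. On $[\delta,c]$ we have $N\le c+16B\eps<v(t)-\sqrt\eps/4$. By Lemma~\ref{lem:lock}(ii), $x$ is locked below $\delta$ at $t+2\tau$, contrary to the definition of an outbreak.

Lemma~\ref{lem:lock}(i) therefore gives $\int_s^t\zeta\ge-\sqrt\eps\,(t-s)-O(\tau)$ within $[t_0,t_1]$. Together with \eqref{up} and Lemma~\ref{lem:v}(iii), this yields
\begin{equation}\label{L1}
\int_s^t|\tilde x-v|\le O(\sqrt\eps)\,(t-s)+O(\tau)\qquad(t_0-L\le s\le t\le t_1).
\end{equation}

\emph{Step 4: the limiting profile.}
Since $\delta=\eps^2$, by \eqref{low} and \eqref{up} it remains to prove (i) and
\begin{equation}\label{key}
J\psi(\tilde x)(t)=Z_\alpha(v(t))+o(1).
\end{equation}
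Take any sequence of outbreaks and times $t$ with $\eps\to0$, and translate $t$ to $0$. It suffices to prove both statements along a subsequence. By \eqref{hv}, we may assume that the orders converge to some $\alpha\ge\alpha_0$, and that $v\to\bar v\ge0$ locally uniformly on $(-\infty,0]$. Since $L\to\infty$, \eqref{L1} shows that $\tilde x\to\bar v$ boundedly in $L^1_{\mathrm{loc}}$.

By \eqref{vJ} and Fatou's lemma, $J\bar v(0)\le\bar v(0)<\infty$. Hence $\bar v(-R)\to0$ along some sequence $R\to\infty$. The kernel of $J$ is non-increasing. So for $s\in[-R,0]$, the contribution of $(-\infty,-R)$ to $J\tilde x(s)$ is at most $J\tilde x(-R)$, which tends to $\bar v(-R)$. Its contribution to $J\psi(\tilde x)(s)$ is at most $c_\psi$ times as large. We can therefore pass to the limit:
\[
\bar v=J^\alpha_{-\infty}\bar v\ \text{ on }(-\infty,0],\qquad J\psi(\tilde x)(0)\to J^\alpha_{-\infty}\psi(\bar v)(0).
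\]

Iterating gives $\bar v=J^{n\alpha}_{-\infty}\bar v$ for all $n$. Thus, for every $k$, the function $\bar v$ is a $k$-fold integral of a non-negative function, and all its derivatives are non-negative. By Bernstein's theorem \cite[Theorem~1.4]{SSV}, such a function has the form $\bar v(s)=\int_{[0,\infty)}e^{us}\,m(\mathrm du)$ for $s<0$, with a unique positive measure $m$. The equation $\bar v=J^\alpha_{-\infty}\bar v$ becomes $m=u^{-\alpha}m$, so $m$ is concentrated at $u=1$. Hence $\bar v(s)=\bar v(0)e^s$, which is (i). Finally, $J^\alpha_{-\infty}e^{ns}=n^{-\alpha}e^{ns}$ gives $J^\alpha_{-\infty}\psi(\bar v)(0)=Z_\alpha(\bar v(0))$, which is \eqref{key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:end}}

\paragraph{Local stability.}
Near $E^*$ we have $F=-K\varsigma(K(v+2x/\eta))$. So the linear part of $g$ is $-a_1(I-I^*)-a_2\sum m_k(Y_k-I^*)$, with $a_1,a_2>0$. By \eqref{star}, an eigenvalue $z$ of the Jacobian with $\operatorname{Re}z\ge0$ would satisfy
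\[
z+a_1+a_2\sum\frac{p_k}{z+r_k}+\sum\frac{n_kz}{z+r_k}=0 .
\]
The left-hand side has positive real part, so there is no such eigenvalue. An equilibrium of a smooth Caputo system is locally asymptotically stable when all eigenvalues are non-zero and satisfy $|\arg z|>\alpha\pi/2$ \cite{Cong}. Hence $E^*$ is locally asymptotically stable for every $\alpha\in(0,1]$. Its uniqueness will follow from (ii), because $\Kst$ is non-empty and equilibria do not depend on $\alpha$.

\paragraph{Convergence for $\alpha\in\Kst$.}
Let $\Omega$ be the set of limit solutions of a solution with $I(0)+C(0)+A(0)>0$. We must show that $\Omega=\{E^*\}$.

\emph{Step 1: $v<3/2$ on $\Omega$.}
Otherwise, take a limit solution and a time $t_2$ at which $v$ attains its maximum over $\Omega$. Then $v(t_2)\ge3/2$ and $x(t_2)\ge-1/K$. Let $t_0\ge-\infty$ be the left endpoint of the maximal interval ending at $t_2$ on which $v>\eta$. On this interval $F=-K$ whenever $x=\delta$.

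If $x$ were locked below $\delta$ at some time between $t_0$ and $t_2-\tau$, it would remain so until $t_2-\tau$. Since $N\le1/2$ on $[-\eta/4,\delta]$, Lemma~\ref{lem:lock}(ii) would give $x(t_2)<-\eta/4$, which is false. By Lemma~\ref{lem:v}(ii), $t_0$ is therefore finite, and $[t_0,t_2-\tau]$ is an outbreak.

This outbreak contains a time $t\in(t_0+2\tau,t_2-\tau)$ with $v(t)=1$. By Lemma~\ref{lem:pulse}(ii) and \eqref{sign}, $x\le1-\eps$ on $[t-2\tau,t]$. On $[\delta,1-\eps]$ we have $N\le N_0(1-\eps)=1-\eps+B\eps^3$. So during $[t-2\tau,t]$ we have $F=-K$ whenever $x\ge\delta$. By Lemma~\ref{lem:lock}(ii), $x$ is locked below $\delta$ at $t$, a contradiction.

\emph{Step 2: $-\eta<x<\eta^2/2$ on $\Omega$.}
Since $N(-\eta)=2$, Step 1 gives $F=K$ whenever $x=-\eta$. By Lemma~\ref{lem:v}(ii), $x$ is locked above $-\eta$ at arbitrarily negative times. So $x>-\eta$ on $\mathbb R$.

Suppose that the minimum of $v$ over $\Omega$ is below $-\eta/2$. Since $N\ge-\eta/4$ on $[-\eta,\eta^2/8]$, Lemma~\ref{lem:lock}(ii) gives $x>\eta^2/8$ at the minimum point. Then $\D v>0$ there, which is impossible. So $v\ge-\eta/2$. As $N(\eta^2/2)=-\eta$, we have $F=-K$ whenever $x=\eta^2/2$. By Lemmas~\ref{lem:v}(ii) and \ref{lem:lock}(ii) again, $x<\eta^2/2$ on $\mathbb R$.

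\emph{Step 3: $x=v=0$ on $\Omega$.}
Put $u=v+2x/\eta$. By Steps 1 and 2, $|u|\le4$ and $F=-K\varsigma(Ku)$, so $uF\le-Ku^2/4$. Moreover,
\[
\D v=\frac\eta2(u-v)+e_1,\qquad \D u=x+e_1+\frac2\eta(F+e_2).
\]
Let $\|\cdot\|$ denote the maximum of the absolute value over $\Omega$, and let $\Delta=\|x\|+\|v\|$. By \eqref{voc}, $\|y_k\|\le\|x\|$. Hence \eqref{e1} and the formula for $e_2$ give $\|e_1\|,\|e_2\|\le\Delta/K$ for large $\lambda$. Applying Lemma~\ref{lem:max} at the points where $|v|$ and $|u|$ are largest, we get
\[
\|v\|\le\|u\|+\frac{2\Delta}{\eta K},\qquad \frac K{2\eta}\|u\|\le2\Delta .
\]
Since $\|x\|\le\|u\|+\|v\|$ and $K=\eta^{-4}$, it follows that $\Delta\le(12\eta^5+4\eta^3)\Delta$. So $\Delta=0$ and $y_k=0$. This proves (ii), and with it (i).

\paragraph{Oscillation for $\alpha\in\Kosc$.}
Take a solution starting in $\mathcal U$. Call $t_0\ge0$ an \emph{onset} if $v(t_0)\le\eta$, $x(t_0)>2\delta$, and $x$ is locked above $2\delta$ at $t_0$. The time $0$ is an onset. We show that each onset $t_0$ is followed by another.

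\emph{Step 1: the outbreak reaches $v=3$.}
Let $t_1$ be the first time after $t_0$ at which $x$ is locked below $\delta$. It is finite by Lemma~\ref{lem:v}(ii), and $[t_0,t_1]$ is an outbreak. At $t_0$ we have $2\delta<x\le7\delta$, so $v<N(x)-\eps/2$. Let $t'\in[t_0,t_1]$ be the largest time such that
\[
v\le3\quad\text{and}\quad v\le N(x)-\eps/2\qquad\text{on }[t_0,t'].
\]
On this interval $F=U(x)$, so $x>2\delta$ by Lemma~\ref{lem:lock}(ii). In particular, $t'<t_1$ and Lemma~\ref{lem:pulse}(iii) applies. It gives $x=v+O(\eps)<4$, and by \eqref{gate},
\[
N(x)-v=\zeta+\eps B(x-1)^2=\eps\big[Z_\alpha(v)+B(v-1)^2+o(1)\big]\ge\tfrac34\eps\qquad\text{on }[t_0,t'].
\]
By the maximality of $t'$, we conclude that $v(t')=3$. Hence $x(t')>2$.

\emph{Step 2: $v(t_1)>5/2$.}
Otherwise, let $t\in(t',t_1]$ be the first time with $v=5/2$. By \eqref{hv}, $t-t'\ge s_0=36^{-1/\alpha_0}$. So $v(t-s_0)\ge v(t)=5/2$, contrary to Lemma~\ref{lem:pulse}(i).

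\emph{Step 3: the trough.}
Since $N\le9/4$ on $[x_1,\delta]$, Lemma~\ref{lem:lock}(ii) shows that $x$ is locked below $x_1$ at $t_1+2\tau$. Since $N(x_1)=-5\eta$, it stays below $x_1$ as long as $v\ge-4\eta$. By Lemma~\ref{lem:v}(ii), this cannot last forever. So there is a first time $t_2>t_1+2\tau$ with $v(t_2)=-4\eta$.

\emph{Step 4: the next onset.}
Let $t_3$ be the first time after $t_2$ at which $x$ is locked above $-\eta$. By Lemma~\ref{lem:v}(ii), $(t_3-t_2)^\alpha\le7/\eta$. The function $h=\D v+\eta+3\eta^3$ satisfies $0\le h\le(x+\eta)+4\eta^3$. For $t\ge t_2$,
\[
v(t)-J^\alpha_{t_2}h(t)=v(0)-\frac{(\eta+3\eta^3)t^\alpha}{\Gamma(1+\alpha)}+\frac1{\Gamma(\alpha)}\int_0^{t_2}(t-s)^{\alpha-1}h(s)\dd s,
\]
which is non-increasing in $t$. By Lemma~\ref{lem:lock}(i),
\[
v(t_3)\le v(t_2)+J^\alpha_{t_2}h(t_3)\le-4\eta+O(1/K)+O(\eta^2)<-3\eta .
\]
Since $N\ge-2\eta$ on $[-\eta,2\delta]$, Lemma~\ref{lem:lock}(ii) shows that $t_3+2\tau$ is an onset.

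By \eqref{hv}, the onsets obtained in this way are at least $s_0$ apart, so they tend to infinity. Between two of them, $x$ exceeds $2$ and falls below $-\eta$. Therefore
\[
\liminf_{t\to\infty}I\le I^*-\eta\lambda^{-2},\qquad \limsup_{t\to\infty}I\ge I^*+2\lambda^{-2},
\]
which proves (iii). \qed

\begin{remark}
The function \eqref{f} increases with $I$ near $E^*$, so it satisfies neither $(H_3)$ nor $(H_4)$. Theorem~\ref{thm:end} thus limits extensions of \cite[Theorem~4]{B21} and does not contradict it. The function is steep and the oscillations are small. Nothing is asserted about global behaviour at orders outside $\Kst\cup\Kosc$.
\end{remark}

\section{Applications to the Moroccan parameters}\label{sec:5}

The values used in \cite{B21,Lotfi} are $\mu=1/74.02$, $\Lambda=2.19\mu$, $\phi=1$, $\rho=0.1$, $\sigma=0.33$, $\omega=0.09$ and $d=1$. They give $\kappa\approx0.2195$ and $\Lambda/\kappa\approx0.1348$.

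Consider first $f(S,I)=\beta S(1+aI)$ with $a>0$, which violates $(H_3)$. Put $\hat a=a\Lambda/\kappa$. Condition (i) of Theorem~\ref{thm:free} reads $R_0(1-s)(1+\hat as)<1$ for $0<s\le1$. Hence, at every order, $E_f$ is globally asymptotically stable exactly when
\[
R_0\le1\quad\text{if }\hat a\le1,\qquad R_0<\frac{4\hat a}{(1+\hat a)^2}\quad\text{if }\hat a>1 .
\]
For the Moroccan values, the usual threshold remains valid up to $a\approx7.4$.

Next, consider the orders $1$, $0.85$, $0.7$ and $0.3$ simulated in \cite{B21}, and put $s=2^{-\alpha}$. The polynomial $\psi(x)=200x^4-105x^2$ gives $Z_\alpha(1)=200s(s-0.525)$. This equals $-2.5$ at $\alpha=1$ and exceeds $3$ for $\alpha\le0.85$. So \eqref{sign} holds with $\Kst=\{1\}$ and $\Kosc=[0.3,0.85]$. The resulting classical model is globally stable, and all three fractional models have solutions that oscillate forever.

If instead $\psi$ is chosen so that
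\[
Z_\alpha(1)=10^5s(s-0.525)(s-0.585)(s-0.7),
\]
the values at the four orders are about $-21$, $7$, $-14$ and $595$. As the order decreases, global stability then holds at $1$, fails at $0.85$, holds at $0.7$, and fails again at $0.3$.

\section{Conclusion}\label{sec:6}

In \cite{B21}, the two global stability theorems for the fractional SICA model are parallel, and neither involves the order. Without $(H_3)$ and $(H_4)$ they separate. Global eradication does not depend on the order for any non-negative, locally Lipschitz incidence function satisfying $(H_1)$, and it is decided by the equilibria alone.

Global stability of the endemic state, in contrast, can be switched on and off on any two disjoint compact sets of orders. This is possible for all positive parameters, with a smooth incidence function that satisfies $(H_1)$ and $(H_2)$ and has a unique, locally stable endemic equilibrium. Within this class, knowing that the endemic state is globally stable at finitely many orders, the classical one included, does not imply that it is globally stable at any other order.

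\end{document}
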